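# The Limits of Dispersion Control: A Counting Law for Fairness in Discrete Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** An $(\varepsilon,p)$-fairness constraint is convex, but the decisions it restricts are often discrete. As $\varepsilon$ approaches one, the model can become expensive or infeasible. This article determines when that happens for every discrete model with additive loads, a fixed number of agents and slightly random data. The only obstruction is a counting one. A perfectly fair solution exists unless the roughly fair solutions can be covered by a small list of partial solutions. The criterion is necessary and sufficient up to a polynomial factor, and it assumes nothing about the feasible set. For real data, it describes the whole fairness–efficiency frontier of a typical instance near perfect fairness. Three applications follow: the exact limiting price of fairness in random multi-agent assignment, the corresponding exponent in multi-vehicle routing, and the phase boundary for constrained number partitioning left open by Borgs, Chayes, Mertens and Pittel.

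## 1 Introduction

A planner who divides work among agents usually wants both a small total load and nearly equal individual loads. Bhadoriya, Deka and Sundar [5], extending [19], express the second goal by one convex constraint on the load vector $\mathbf t\in\mathbb R^n_{\geqslant0}$:
$$(1+\varepsilon D_p)\|\mathbf t\|_p\leqslant\|\mathbf t\|_1,\qquad D_p=n^{1-1/p}-1. \tag{1}$$
Here $2\leqslant p\leqslant\infty$, and $\varepsilon=1$ forces equal loads. Their random assignment instances were all feasible at $\varepsilon=0.99$ and all infeasible at $\varepsilon=1$. This raises two questions that convexity does not answer. How close to one can $\varepsilon$ be taken in a discrete model, and what does it cost?

### 1.1 Literature Review

Answers are known for particular models. For random number partitioning, the least imbalance was determined in [15, 16] and the threshold for perfect balance in [8]. Multiway partitions are studied in [18], and other random integer programs in [2].

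A single side constraint already causes difficulty. With prescribed part sizes, the bounds of [7] leave a gap, and the expected number of perfect partitions can be exponentially large when typically there is none. Bauke and Mertens [3] proposed that such fine-scale behaviour is universal. Their conjecture on energy levels has been studied for several classes of models with one random objective [6, 9, 10].

For arbitrary feasible sets, smoothed analysis bounds the gaps around optimal solutions [4], and there are concentration results for the feasibility margin [1]. Neither locates the threshold for exact equalities.

The closest general principle is the Kahn–Kalai conjecture [14], proved by Park and Pham [17] after work on its fractional form [12, 20]. It says that thresholds of monotone properties are determined, up to a logarithm, by small covers. We borrow the notions of cover and spread distribution from that literature. Its theorems do not apply here, because equality of loads is not monotone in the data.

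### 1.2 Contributions

The main result, Theorem 1, is a principle of Kahn–Kalai type for perfect fairness. It permits any feasible set, a cost budget and dependent data. Theorem 2 deduces a description of the frontier for all budgets at once. Theorems 3–5 evaluate the criterion for assignment, routing and partitioning. These results concern existence and optimal values, and they do not supply fast algorithms.

The proof perturbs an instance while keeping the loads of one chosen solution almost fixed. A collision estimate, in the style of the leftover hash lemma [13], shows that some solution then becomes perfectly fair. The perturbed instance is biased, however, because the chosen solution depends on the data. The main new step removes this bias through a maximal inequality averaged over many scales. That step adapts the $L^2$ method for Kakeya-type maximal functions, which goes back to Córdoba [11].

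## 2 Model Development

There are $n\geqslant2$ agents. Agent $a$ has a set $E_a$ of at most $m$ items, where $m\geqslant n$. A *solution* $x=(x_1,\dots,x_n)$ consists of *bundles* $x_a\in\{0,1\}^{E_a}$. The feasible set $\mathcal F$ is any fixed set of solutions.

An *instance* $\omega\in\mathbb Z^N$, with $N\leqslant n(m+1)$, lists item loads $w_a\in\mathbb Z^{E_a}$ and base loads $u_a\in\mathbb Z$. The load of agent $a$ is
$$t_a(x)=u_a+\langle w_a,x_a\rangle .$$
Any mandatory item can serve as a base load. The *cost* of $x$ is $\sum_at_a(x)$, and its *range* is $\operatorname{rg}\mathbf t=\max_at_a-\min_at_a$. We write $\mathcal F_\omega(r,C)$ for the feasible solutions of range at most $r$ and cost at most $C$.

The next proposition lets us replace (1) by a bound on the range.

**Proposition 1.** *Fix $n$ and $p$. For $\mathbf t\neq\mathbf 0$ in $\mathbb R^n_{\geqslant 0}$, let $\varepsilon_p(\mathbf t)$ be the largest $\varepsilon$ satisfying (1). Up to constant factors, $1-\varepsilon_p(\mathbf t)$ equals $(\operatorname{rg}\mathbf t/\|\mathbf t\|_1)^2$ if $p<\infty$, and $\operatorname{rg}\mathbf t/\|\mathbf t\|_1$ if $p=\infty$.*

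*Proof.* Normalize so that $\|\mathbf t\|_1=1$, and let $\mathbf c$ be the centre of the simplex. Then
$$1-\varepsilon_p(\mathbf t)=\frac{D_p+1}{D_p}\cdot\frac{\|\mathbf t\|_p-\|\mathbf c\|_p}{\|\mathbf t\|_p}.$$
For finite $p$, the point $\mathbf c$ is the unique minimizer of $\sum_at_a^p$ on the simplex, and the Hessian there is positive definite. For $p=\infty$, use $\operatorname{rg}\mathbf t/n\leqslant\max_at_a-1/n\leqslant\operatorname{rg}\mathbf t$. ∎

**Definition 1** (Smoothness). A random instance $\omega$ is *$M$-smooth* if adding 1 to any one coordinate changes its law by at most $1/M$ in total variation.

Adding a vector $v$ then changes the law by at most $\|v\|_1/M$. Independent uniform data in $\{1,\dots,M\}$ are $M$-smooth. More generally, take independent real data whose densities have variation at most $V$ on $\mathbb R$. Multiplying by $Q$ and rounding gives a $(Q/V)$-smooth instance.

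**Definition 2** (Cover weight). A *fragment* $(B,y)$ consists of a set $B$ of at least two agents and bundles $y=(y_a)_{a\in B}$. It *covers* $x$ if $x_B=y$. For a set $\mathcal G$ of solutions and $\delta>0$, let
$$\tau_\delta(\mathcal G)=\min\sum_{(B,y)}\delta^{|B|-1},$$
where the minimum is over all lists of fragments covering every member of $\mathcal G$.

A fragment must satisfy $|B|-1$ equations to be fair, which explains its weight. For two agents, $\tau_\delta(\mathcal G)=\delta|\mathcal G|$. In general, $\tau_\delta$ is monotone and subadditive in $\mathcal G$. It is continuous in $\delta$, and $\tau_{k\delta}\geqslant k\tau_\delta$ for $k\geqslant1$.

## 3 Theoretical Properties

We first state the counting law. Section 3.1 proves its necessity, Section 3.2 proves its sufficiency, and Section 3.3 treats real data.

**Theorem 1.** *There is an absolute constant $K$ with the following property. Let $\omega$ be $M$-smooth, let $0<\eta\leqslant1/2$, and let $r$ be a positive integer such that $\Lambda=M/r$ satisfies*
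$$\ln\Lambda\geqslant Kn^3\ln(m/\eta)\ln(n/\eta).$$
*Fix any $\mathcal F$, any budget $C$, and any $r_0\in[0,r/2]$. Put $\tau=\tau_{1/M}(\mathcal F_\omega(r,C))$. With probability at least $1-\eta$, both statements below hold.*

*(a) If $\tau\geqslant2^n\Lambda$, some feasible solution of cost at most $C+M$ has exactly equal loads.*

*(b) If $\tau\leqslant((r_0+1)\Lambda)^{-n}$, every feasible solution of cost at most $C-M$ has range greater than $r_0$.*

For fixed $n$ and $\eta$, the factor $\Lambda$ can be polynomial in $m$, however large $M$ is. Thus, for uniform data, the solutions that are fair to $O(\log m)$ digits decide whether some solution is fair to every digit, outside a polynomial window for $\tau$.

*Remark 1* (A polynomial factor is necessary). Take $n=2$, $M=m^{10}$ and $\Lambda=\sqrt m$, with no budget. Agent 2 has no items. Agent 1 takes exactly one of $\Lambda$ items whose loads, like the base loads, are uniform on $[1,M]$. It also takes any subset of $m/2$ items with loads uniform on $[1,2Mm^{-0.9}]\cup(4M,6M]$.

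With constant probability, the best first item leaves a range between $Mm^{-0.7}$ and $r/2$. The optional items typically include $\Theta(m^{0.1})$ light ones, of total load $O(Mm^{-0.8})$. Then $\tau$ is superpolynomial, yet no solution is perfectly fair.

### 3.1 Necessary Condition

*Proof of Theorem 1(b).* Form $\omega'$ by adding an independent uniform element of $\{0,\dots,\lceil r/4\rceil-1\}$ to each base load. With $\mathcal G=\mathcal F_\omega(3r/4,C-M)$, we have
$$\mathcal F_{\omega'}(r_0,C-M)\subseteq\mathcal G\subseteq\mathcal F_{\omega'}(r,C).$$
Condition on $\omega$ and fix an optimal cover of $\mathcal G$. If (b) fails for $\omega'$, this cover has weight at most $((r_0+1)\Lambda)^{-n}$, and one of its fragments has range at most $r_0$ in $\omega'$. For a given fragment, the latter event has probability at most
$$\bigl(4(2r_0+1)/r\bigr)^{|B|-1}\leqslant\bigl(8(r_0+1)\Lambda\bigr)^{n-1}M^{1-|B|}.$$
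Hence (b) fails for $\omega'$ with probability at most $8^n/\Lambda$. By smoothness, it fails for $\omega$ with probability at most $(8^n+n)/\Lambda\leqslant\eta/2$. ∎

### 3.2 Sufficient Condition

Call a probability distribution $\nu$ on solutions *$A$-spread* in either of two cases:

- $A=[n]$, and $\nu(x_B=y)\leqslant rM^{-|B|}$ for all nonempty $B$ and all $y$.
- $A=[n]\setminus\{b\}$, the bundle $x_b$ is constant under $\nu$, and $\nu(x_B=y)\leqslant M^{-|B|}$ for all nonempty $B\subseteq A$ and all $y$.

**Proposition 2.** *If $\tau_{1/M}(\mathcal G)\geqslant2^n\Lambda$, then $\mathcal G$ supports an $A$-spread distribution for some $A$.*

*Proof.* Choose a measure of maximum mass on $\mathcal G$ that gives each fragment mass at most $M^{1-|B|}$. The tight fragments cover $\mathcal G$, and each solution lies in at most $2^n$ of them. The total mass is therefore at least $\Lambda$.

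Normalizing gives $\nu(x_B=y)\leqslant rM^{-|B|}$ for $|B|\geqslant2$. If this also holds for $|B|=1$, take $A=[n]$. Otherwise some event $x_b=y_b$ has probability greater than $r/M$. Conditioning on it gives the second case. ∎

We now define the perturbation. Let $\gamma_R(k)=(R-|k|)_+/R^2$. This is the law of the difference of two independent uniform elements of $\{1,\dots,R\}$. Given positive integers $h,G,J$, set
$$h_j=2^jh,\qquad R_j=Gh_j\qquad(1\leqslant j\leqslant J).$$

Fix a set $A$ of agents. The *$x$-move* acts independently on each $a\in A$. It draws $j$ uniformly from $\{1,\dots,J\}$, then a vector $g_a$ with independent $\gamma_{R_j}$ entries and an independent $\zeta_a\sim\gamma_{h_j}$. It makes the replacement
$$(w_a,u_a)\longmapsto\bigl(w_a+g_a,\;u_a-\langle g_a,x_a\rangle-\zeta_a\bigr).$$
Let $S_xf(\omega)$ be the expected value of $f$ after the $x$-move from $\omega$. The operator $S_x$ commutes with translations.

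**Proposition 3.** *Suppose $h\geqslant r$ and $GR_J\leqslant M$. Fix an instance $\omega$, and let $X$ have an $A$-spread distribution on $\mathcal F_\omega(h,C')$. The $X$-move produces an instance $\omega'$ with $\mathcal F_{\omega'}(0,C'+nh)\neq\emptyset$, except with probability at most*
$$\eta_0=\sqrt{6(6m)^n/G}.$$

*Proof.* If $A=[n]$, let $\lambda$ be $\min_at_a(X)$ plus an independent uniform element of $\{1,\dots,r\}$. Otherwise let $\lambda=t_b(X)$. In both cases $|t_a(X)-\lambda|\leqslant h$ and $n\lambda\leqslant C'+nh$. For nonempty $B\subseteq A$,
$$\Pr[X_B=y,\ \lambda=l]\leqslant M^{-|B|},\qquad \Pr[X_B=y]\leqslant rM^{-|B|}. \tag{2}$$

Condition on the indices $j$. Write $R^{(a)}$ for the value of $R_j$ drawn for agent $a$, and put $\Pi=\prod_{a\in A}R^{(a)}$. For $a\in A$, define
$$Y_a=\langle g_a,X_a\rangle+\zeta_a,\qquad Z_a=\langle g_a,X_a\rangle+t_a(X)-\lambda.$$
The moved instance is $(w+g,u-Y)$. In the instance $(w+g,u-Z)$, every load of $X$ equals $\lambda$. Let $P_g$ and $P'_g$ be the laws of $Y$ and $Z$ given $g$. Failure requires $Y$ to fall outside the support of $P'_g$, so it has probability at most $\mathbb E\|P_g-P'_g\|_1$.

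Both laws lie in a common box with at most $(3m)^n\Pi$ points. By Cauchy–Schwarz, it suffices to prove
$$\mathbb E\|P_g-P_g'\|_2^2=\Pr[Y=Y']+\Pr[Z=Z']-2\Pr[Y=Z']\leqslant\frac{6\cdot2^n}{G\Pi}. \tag{3}$$
Here $Y'$ and $Z'$ use the same $g$ and an independent copy $(X',\lambda',\zeta')$ of $(X,\lambda,\zeta)$.

Split the probabilities according to $B=\{a\in A:X_a=X'_a\}$. For $a\notin B$, the variable $\langle g_a,X_a-X_a'\rangle$ is a nonempty sum of independent $\gamma_{R^{(a)}}$ variables. Its mass function is at most $1/R^{(a)}$ and has Lipschitz constant at most $(R^{(a)})^{-2}$.

Suppose $B=\emptyset$, and condition on everything except $g$. Each probability in (3) is then the product of these mass functions at arguments of size at most $2R^{(a)}/G$. Each is within $2n/(G\Pi)$ of the product at zero. This case contributes at most $8n/(G\Pi)$.

For $B\neq\emptyset$, discard the negative term. The equality $Z=Z'$ forces $\lambda=\lambda'$, so by (2) it contributes at most $(R_J/M)^{|B|}/\Pi$. The equality $Y=Y'$ forces $\zeta_a=\zeta_a'$ for $a\in B$, so it contributes at most $r(G/M)^{|B|}/\Pi$. Both bounds are at most $1/(G\Pi)$. Since $8n+2\cdot2^n\leqslant6\cdot2^n$, inequality (3) follows. ∎

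The next proposition says that a set from which one can always escape by some move is small, even when the move depends on the starting point.

**Proposition 4.** *There is an absolute constant $K_0$ such that the following holds when $G\geqslant K_0nm$ and $J\geqslant K_0n^2\ln G$. Let $W\subseteq\mathbb Z^N$, and suppose that each $\omega\in W$ has a solution $x$ with $S_x\mathbf 1_W(\omega)\leqslant1/12$. Then $W$ fills at most half of any lattice cube of side $NR_J$.*

*Proof.* See Appendix A. ∎

*Proof of Theorem 1(a).* For a large absolute constant $K_1$, set
$$G=\lceil(m/\eta)^{K_1n}\rceil,\quad J=\lceil K_0n^2\ln G\rceil,\quad I=\lceil\log_2(16n/\eta)\rceil,\quad L_i=(3N^22^JG)^i\,r.$$
If $K$ is large enough, then $GL_I\leqslant M$.

Fix $A$. Let $W$ be the set of instances for which $\mathcal F_\omega(r,C)$ supports an $A$-spread distribution but $\mathcal F_\omega(0,C+M)=\emptyset$. Let $v_0=0$, and let $v_i$ be a sum of independent uniform vectors from the cubes $\{1,\dots,L_k\}^N$, $1\leqslant k\leqslant i$. For a fixed instance $\omega$, put $f_i(\omega)=\Pr[\omega+v_i\in W]$. We claim that
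$$\sup f_{i+1}\leqslant\tfrac12\sup f_i+12\eta_0\qquad(0\leqslant i<I). \tag{4}$$

Use moves with $h=3NL_i$. Then $NR_J=L_{i+1}$, so $GR_J\leqslant M$ and $(n+1)h\leqslant M$.

Suppose $f_i(\omega)>0$. Any two values of $v_i$ differ by at most $2NL_i$ in $\ell_1$. Consequently, a single $A$-spread distribution $\nu$ is supported on $\mathcal F_{\omega+v}(h,C+h)$ for every value $v$ of $v_i$. Applying Proposition 3 to each $\omega+v$ and averaging gives
$$\mathbb E_{x\sim\nu}\,S_xf_i(\omega)\leqslant\eta_0.$$
The set $\{f_i>12\eta_0\}$ therefore satisfies the hypothesis of Proposition 4. Since $f_{i+1}$ averages $f_i$ over a cube of side $L_{i+1}$, this proves (4).

For the random instance, iterating (4) and using smoothness gives
$$\Pr[\omega\in W]\leqslant2^{-I}+24\eta_0+2NL_I/M\leqslant\eta/(4n).$$
By Proposition 2, every failure of (a) lies in $W$ for one of the $n+1$ choices of $A$. Thus (a) fails with probability at most $\eta/2$. ∎

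### 3.3 The Fairness–Efficiency Frontier

Now let the item loads be real, with no base loads. Assume that all bundles of feasible solutions are nonempty. Let $\delta^*(C)$ be the least range of a feasible solution of cost at most $C$, capped at 1.

Given $\Gamma$, let $\mathcal G(C)$ be the set of feasible solutions of cost at most $C$ and range at most $1/\Gamma$. Define
$$\hat\delta(C)=\max\{\delta\leqslant1:\tau_\delta(\mathcal G(C))\leqslant1\}.$$
For two agents, this is simply $1/\max(1,|\mathcal G(C)|)$.

**Theorem 2.** *Fix $n$ and $c\geqslant2$. Let the item loads be independent in $[0,1]$, with densities of variation at most $m^c$. There is $\Gamma=m^{O(\log m)}$ such that, for large $m$ and every $\mathcal F$, with probability at least $1-1/m$,*
$$\delta^*(C+1/m)\leqslant\Gamma^5\,\hat\delta(C)\quad\text{and}\quad\delta^*(C-1/m)\geqslant\Gamma^{-n-2}\,\hat\delta(C)\qquad\text{for all }C\geqslant0.$$

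*Proof.* We may assume $C\leqslant nm+1$. Note that $\hat\delta\geqslant2^{-nm}$.

Split $\mathcal F$ into at most $m^n$ classes according to the first item of each bundle. Within a class, these items serve as base loads. The instance $\lfloor Qw\rfloor$ is $M$-smooth with $M=Qm^{-c}$, and rounding changes each scaled load by at most $m$.

Apply Theorem 1 with $r_0=m+1$ to every class and every combination of the following:

- a power of two $Q\in[\Gamma^2,2^{nm+1}\Gamma^{n+1}]$;
- a budget $QC'$ with $C'\in m^{-2}\mathbb Z\cap[-1,nm+1]$;
- a radius $r\in\{\lceil2Q/\Gamma\rceil,\lfloor Q/(2\Gamma)\rfloor\}$.

There are polynomially many combinations, and always $\Gamma/(3m^c)\leqslant\Lambda\leqslant\Gamma$. So $\Gamma=m^{O(\log m)}$ makes all the conclusions hold together with probability at least $1-1/m$.

The first inequality is trivial unless $\hat\delta<\Gamma^{-5}$. In that case choose $Q$ with $1/2<Q\Gamma^2\hat\delta\leqslant1$. Then $\tau_{1/M}(\mathcal G(C))\geqslant\Gamma^2$, so the part of $\mathcal G(C)$ in some class has cover weight at least $2^n\Lambda$. Apply (a) with the larger radius and with $C$ rounded up to the grid. It gives a solution of real cost at most $C+1/m$ and real range at most $m/Q\leqslant\Gamma^5\hat\delta$.

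For the second inequality, choose $Q$ with $1\leqslant Q\hat\delta\,\Gamma^{-n-1}<2$. Then
$$\tau_{1/M}(\mathcal G(C))\leqslant m^c\Gamma^{-n-1}\leqslant((m+2)\Lambda)^{-n}.$$
Use the smaller radius, and let $C'$ be $C-m^{-2}$ rounded down to the grid. Then $\mathcal F_\omega(r,QC')\subseteq\mathcal G(C)$ in every class. By (b), no solution has real cost at most $C-1/m$ and real range at most $1/Q$. ∎

To apply these theorems, one needs many roughly fair solutions. The following variant of Lueker's subset-sum theorem [16] supplies the required accuracy. Below, "w.h.p." means with probability tending to one.

**Proposition 5.** *Fix $d$ and $\theta<1$. Let $V_1,\dots,V_k\in\mathbb R^d$ be i.i.d. with independent coordinates. Suppose each coordinate is the difference of two independent samples from a fixed, compactly supported density of bounded variation. Then w.h.p. every $z$ with $\|z\|_\infty\leqslant k^\theta$ lies within $e^{-\ln^3k}$ of a subset sum of the $V_i$, in the maximum norm.*

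*Proof.* See Appendix B. ∎

## 4 Multi-Agent Assignment Problem

In the model of [5], each of $m$ tasks goes to one of $n$ agents, and the total time is minimized subject to (1). Fix $n$ and let $m\to\infty$. Let the times $t_{aj}$ be independent, with $t_{aj}$ drawn from a fixed density $f_a$ of bounded variation on $[0,1]$.

### 4.1 Limiting Optimal Cost

Let $\mathbf s=(s_1,\dots,s_n)$ be the times of one random task. A *rule* $q$ is a measurable map from $\mathbf s$ to a probability vector on the agents. Put $q_B=\sum_{a\in B}q_a$, and define
$$\mu_a(q)=\mathbb E[s_aq_a],\qquad H_B(q)=-\mathbb E\Bigl[\sum_{a\in B}q_a\ln q_a+(1-q_B)\ln(1-q_B)\Bigr].$$
Consider the convex program
$$c(\rho)=\min\Bigl\{\sum_a\mu_a(q):\ \mu_1(q)=\dots=\mu_n(q),\ \ H_B(q)\geqslant(|B|-1)\rho\ \text{ for all }|B|\geqslant2\Bigr\}, \tag{5}$$
and let $\rho^*=\sup\{\rho:c(\rho)<\infty\}$.

The feasible set is closed, bounded and convex in $L^2$, hence weakly compact. The constant rule $q_a\propto1/\mathbb Es_a$ shows that $\rho^*>0$. The function $c$ is convex and nondecreasing, so it is right-continuous on $[0,\rho^*)$.

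**Theorem 3.** *Consider either of two regimes.*

*(i) $\varepsilon=1$, the times are rounded up to multiples of $1/Q$, and $m^{-1}\ln Q\to\rho>0$.*

*(ii) The times are exact, $\varepsilon\to1$, and $-m^{-1}\ln(1-\varepsilon)$ tends to $2\rho$ if $p<\infty$, or to $\rho$ if $p=\infty$, where $\rho\geqslant0$.*

*If $\rho<\rho^*$, the optimal cost divided by $m$ converges in probability to $c(\rho)$. If $\rho>\rho^*$, the model is infeasible w.h.p.*

*Proof.* W.h.p. every assignment has cost $\Theta(m)$.

*Lower bound.* By Proposition 1 or by rounding, a feasible assignment has unrounded range at most $\delta$, where $\delta=o(m)$ and $\delta\leqslant e^{-\rho m+o(m)}$. In particular, its bundles are nonempty.

Fix a finite $c'<c(\rho)$. By weak compactness, there is $\xi>0$ such that no rule satisfies all of
$$\operatorname{rg}\boldsymbol\mu(q)\leqslant\xi,\qquad\sum_a\mu_a(q)\leqslant c'+\xi,\qquad H_B(q)\geqslant(|B|-1)\rho-\xi\quad(|B|\geqslant2).$$
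Divide $[0,1]^n$ into cubes of side at most $\xi/4$, and reveal the cube of each task. The *type* of an assignment records how many tasks from each cube go to each agent. There are polynomially many types, and each defines a rule $q$ that is constant on cubes.

W.h.p. the cube frequencies are within $o(1)$ of their expectations. Then $\sum_a|t_a/m-\mu_a(q)|\leqslant\xi/4+o(1)$ for all assignments. So the type of a feasible assignment of cost at most $c'm$ has $H_B(q)<(|B|-1)\rho-\xi$ for some $B$.

By the entropy bound for multinomial coefficients, assignments of that type have at most $e^{mH_B(q)+o(m)}$ distinct restrictions to $B$. Given the cubes, the times remain independent with bounded densities. Each restriction with nonempty bundles therefore has range at most $\delta$ with probability $O(\delta^{|B|-1})$. The union bound gives $e^{-\xi m+o(m)}$. This proves the lower bound. For $\rho>\rho^*$, taking $c'=1$ proves infeasibility.

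*Upper bound in regime (i).* Choose $\rho<\rho_1<\rho_2<\rho^*$ and an optimal rule $q$ for $c(\rho_2)$. Let $k=\lceil m^{3/4}\rceil$. Before seeing the times, give agent $a$ a reserve of $\lceil k/\mathbb Es_a\rceil+1$ tasks, one of which is its base load.

From the other reserved tasks, form $k$ disjoint groups, each containing one task of every agent. Passing the tasks of a group cyclically to the next agent changes the loads by a vector $V_i$ as in Proposition 5.

Assign the remaining $m'$ tasks independently according to $q$. Call the outcome *typical* if both conditions below hold:

- Every load is within $m^{2/3}$ of $\lambda=k+m'\mu_1(q)$.
- For each $|B|\geqslant2$, its restriction to $B$ has probability at most $e^{-(|B|-1)\rho_1m}$, given the times.

Chebyshev's inequality and the law of large numbers show that the outcome is typical w.h.p. Hence, w.h.p. over the times, typical outcomes have total probability at least $1/2$. By Proposition 5, each can be corrected, using only reserved tasks, so that all loads are within $e^{-\ln^3k}$ of $\lambda$.

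The instance $(\lceil Qt_{aj}\rceil)$ is $M$-smooth with $M=\Theta(Q)$. Set $r=\lfloor Me^{-\ln^2m}\rfloor$ and $C=nQ(\lambda+1)$. The corrected outcomes lie in $\mathcal F_\omega(r,C)$. A fragment on $B$ covers corrected outcomes of total probability at most
$$e^{-(|B|-1)\rho_1m}\leqslant e^{-\Omega(m)}M^{1-|B|}.$$
Thus $\tau\geqslant e^{\Omega(m)}$. Theorem 1(a), with $\eta$ arbitrarily small, gives a perfectly fair assignment of cost at most $mc(\rho_2)+o(m)$ in the original units. Now let $\rho_2\downarrow\rho$.

*Upper bound in regime (ii).* Apply regime (i) with $Q=\lceil e^{\rho'm}\rceil$, where $\rho<\rho'<\rho^*$. The resulting assignment has unrounded range at most $m/Q$, so it satisfies (1) by Proposition 1. Let $\rho'\downarrow\rho$. ∎

### 4.2 Price of Fairness

**Corollary 1.** *If all $f_a$ are equal, then $\rho^*=\ln n/(n-1)$. For $0<\rho<\rho^*$, an optimal rule is $q_a\propto e^{-\beta s_a}$, where $\beta$ is chosen so that $H_{[n]}(q)=(n-1)\rho$.*

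*Proof.* This rule maximizes $H_{[n]}-\beta\sum_a\mu_a$. Its entropy passes continuously from the maximum value $\ln n$ to 0 as $\beta$ goes from 0 to $\infty$. It remains to check feasibility.

By symmetry, the $\mu_a$ are equal and $H_B$ depends only on $|B|$. Moreover, $H_B$ is the entropy, given $\mathbf s$, of the assignment indicators of the agents in $B$. It is therefore submodular in $B$, hence concave in $|B|$. This gives $H_B\geqslant\frac{|B|}nH_{[n]}\geqslant(|B|-1)\rho$. ∎

For uniform times, the unconstrained cost is asymptotic to $m/(n+1)$. The relative price of fairness therefore tends to $(n+1)c(\rho)-1$. It is zero whenever $1-\varepsilon\geqslant e^{-o(m)}$, and it rises to $(n-1)/2$ at the feasibility threshold. All finite $p$ give the same limiting curve, while $p=\infty$ rescales $\ln(1-\varepsilon)$ by a factor of two.

*Remark 2* (Proper subsets of agents matter). Take two agents with times uniform on $[1/2,1]$ and two with times uniform on $[0,\sigma]$. Equal loads force $\mathbb E[q_1+q_2]\leqslant4\sigma$. As $\sigma\to0$, we get $H_{\{1,2\}}\to0$ and hence $\rho^*\to0$. Yet a balanced constant rule has $H_{[4]}\to\ln2$. Counting only whole assignments would give the wrong threshold.

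## 5 Further Applications

### 5.1 Multi-Vehicle Routing

This example has no product structure. A fixed number $n$ of vehicles leave a depot, and their nonempty closed routes visit each of $m$ customers exactly once. Each vehicle has its own independent uniform $[0,1]$ time on each directed arc.

**Theorem 4.** *For fixed $0<\alpha\leqslant1$, w.h.p. $\delta^*(m^\alpha)=m^{-(\alpha+o(1))m/(n-1)}$.*

*Proof.* Each vehicle has $m(m+1)$ items. By Theorem 2, it suffices to estimate $\hat\delta$ at the budgets $m^\alpha\pm1$.

There are at most $m!\,m^n$ solutions. Each uses $m+n$ arcs and has cost at most $C$ with probability at most $C^{m+n}/(m+n)!$. Hence w.h.p. at most $m^{(\alpha+o(1))m}$ solutions cost at most $m^\alpha+1$. Covering them by whole solutions gives the lower bound.

For the upper bound, fix $0<\alpha_1<\alpha_2<\alpha$, and put $d=\lceil m^{\alpha_1}\rceil$ and $k=\lceil m^{\alpha_2}\rceil$. Start each route with a fixed path through $k$ triples of reserved customers. Exchanging the first two customers of a triple replaces three arcs by three others. Proposition 5 applies to these changes for each vehicle separately.

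The vehicles then take turns. Each moves to a uniformly chosen one of its $d$ nearest unvisited customers, or to any unvisited customer if fewer remain. At the end, all return to the depot.

Every step inspects new arcs, so its expected time is at most $d/i$ when $i$ customers remain. This stage has expected cost $O(d\ln m)$. Thus, w.h.p. over the times, outcomes of total probability at least $1/2$ have all loads within $k^\theta$ of $3k/2$, for a fixed $\theta<1$. After correction by Proposition 5, they lie in $\mathcal G(m^\alpha-1)$.

A fragment on $B$ prescribes $(1-o(1))|B|m/n$ choices, each among $d$ options. It therefore covers probability at most $d^{-(1-o(1))|B|m/n}$. Since $|B|/n\geqslant(|B|-1)/(n-1)$, we obtain $\hat\delta\leqslant m^{-(\alpha_1-o(1))m/(n-1)}$. Let $\alpha_1\uparrow\alpha$. ∎

### 5.2 Partitioning with Prescribed Sizes

Fix $0\leqslant b<\sqrt2-1$. By Theorem A of [7], there are constants $z_0,z_1$ for which $q(s)=(1-\tanh(z_0+z_1s))/2$ satisfies
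$$\int_0^1q(s)\,ds=\frac{1+b}2,\qquad\int_0^1s\,q(s)\,ds=\frac14.$$
The quantity $\kappa_c(b)$ of [7] equals the integral of the binary entropy of $q$, in bits.

For $m$ random integers of $\kappa m$ bits, that paper excludes perfect partitions of bias $b$ when $\kappa>\kappa_c(b)$. It proves existence only below a smaller value $\kappa_-(b)$, and calls the region between them the major open problem of its phase diagram. For $b=1/4$, the two values are about $0.674$ and $0.799$. The next theorem shows that $\kappa_c(b)$ is the threshold.

**Theorem 5.** *Let $X_1,\dots,X_m$ be independent and uniform on $\{1,\dots,Q\}$, where $m^{-1}\log_2Q\to\kappa\in(0,\kappa_c(b))$. W.h.p. some $\lfloor(1+b)m/2\rfloor$ of them have sum exactly $\lfloor\frac12\sum_jX_j\rfloor$.*

*Proof.* Give agent 1 the base load $X_1$ and the items $X_3,\dots,X_m$, and let $\mathcal F$ enforce the prescribed size. Give agent 2 no items and the base load $\lfloor\frac12\sum_jX_j\rfloor$.

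A unit shift of this instance is obtained either by increasing $X_2$ by 2, or by increasing another $X_j$ by 1 and decreasing $X_2$ by 1. The instance is therefore $M$-smooth with $M=Q/2$. By Theorem 1(a), it suffices to find $2^{(\kappa_c-o(1))m}$ feasible solutions of range at most $\lfloor Me^{-\ln^2m}\rfloor$.

Write $X_j=\lceil Qs_j\rceil$ with $s_j$ uniform on $[0,1]$. Reserve $k=\lceil m^{3/4}\rceil$ pairs of items and select one item from each pair. Select every other item independently with probability $(q(s_j)-k/m)/(1-2k/m)$.

W.h.p. the size and the unrounded sum are within $m^{2/3}$ of their targets, and the outcome has conditional probability $2^{-(\kappa_c+o(1))m}$. So w.h.p. there are at least $2^{(\kappa_c-o(1))m}$ such outcomes. Correct the size by changing at most $m^{2/3}$ unreserved items; this map is at most $2^{o(m)}$-to-one. Finally, correct the sum by swaps within reserved pairs, using Proposition 5. ∎

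## 6 Conclusion

For slightly random data, counting determines the attainable dispersion of a discrete model, whatever its combinatorial constraints. The count must include partial solutions for every subset of agents. In the assignment model, it reduces to a convex program with entropy constraints, which gives both the feasibility threshold and the price of fairness.

Two questions remain. One is whether the factor in Theorem 1 can be made polynomial in $m$ and $n$ jointly. The other is how much of the frontier an efficient algorithm can reach.

## Appendix A: Proof of Proposition 4

Unmarked norms are $\ell_2$ norms for counting measure, and all implied constants are absolute. Let $S_{a,y}$ be the move of agent $a$ alone with bundle $y$. Thus $S_x=\prod_{a\in A}S_{a,x_a}$.

**Lemma 1.** *For $0\leqslant d\leqslant m$, let $\pi_{j,d}=\gamma_{R_j}^{*d}*\gamma_{h_j}$. Then $\sum_j\pi_{j,d}(z)=O(1/\max(|z|,h))$, uniformly in $d$.*

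*Proof.* The law $\pi=\pi_{j,d}$ is symmetric. It is log-concave, being a convolution of uniform laws on integer intervals. Let $\sigma_j$ be its standard deviation. Unimodality gives $z^2\pi(z)\leqslant\sum_k|k|\pi(k)\leqslant\sigma_j$.

For $k=\lceil1/\pi(0)\rceil$, unimodality also gives $\pi(k)\leqslant\pi(0)/2$. By log-concavity, $\pi(ik)\leqslant2^{-i}\pi(0)$ for all $i\geqslant0$. Hence $\sigma_j^2=O(\pi(0)k^3)$, that is, $\pi(0)=O(1/\sigma_j)$.

So $\pi(z)=O(\min(1/\sigma_j,\sigma_j/z^2))$. Since $\gamma_R$ has variance $(R^2-1)/6$, we have $\sigma_{j+1}\geqslant2\sigma_j$ and $\sigma_1\geqslant h/3$. Summing two geometric series proves the lemma. ∎

**Lemma 2.** *If $K_0$ is large enough, then $\bigl\|\max_y|(S_{a,y}-S_{a,0})f|\bigr\|\leqslant\|f\|/(24n)$ for every $f\in\ell_2$.*

*Proof.* Freeze the other agents' coordinates and write $f=f(w,u)$. Let $y(w,u)$ attain the maximum. With $g$ drawn at scale $R_j$ and $\xi$ uniform on $\{1,\dots,h_j\}$, define
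$$T_j\phi(w,u)=\mathbb E\,\phi\bigl(w+g,\,u-\langle g,y(w,u)\rangle-\xi\bigr),\qquad U_j\phi(w,u)=\mathbb E\,\phi(w,u+\xi).$$
Define $T_j^0$ in the same way with $y\equiv0$. We must bound the norm of $J^{-1}\sum_j(T_j-T_j^0)U_jf$.

*Step 1.* We show that, for all functions $\phi_j$,
$$\Bigl\|\sum_jT_j\phi_j\Bigr\|^2=O(J)\sum_j\|\phi_j\|^2. \tag{6}$$
The same bound then holds for $T^0_j$, as a special case.

Fix $w$. View $T_j$ as mapping the function $(g,v)\mapsto\phi_j(w+g,v)$ to a function of $u$. On the domain, use the law of $g$ times counting measure. The kernel of $T_jT_j^*$ is
$$\Pr\bigl[\langle g,y(w,u)-y(w,u')\rangle+\xi-\xi'=u-u'\bigr]=\pi_{j,d}(u-u'),$$
where $d=\|y(w,u)-y(w,u')\|_1$.

The number $d$ does not depend on $j$, so Lemma 1 applies. Each row sum of the symmetric nonnegative kernel of $\sum_jT_jT_j^*$ is at most
$$\sum_{|z|\leqslant(m+1)R_J}O\bigl(1/\max(|z|,h)\bigr)=O(J+\ln(mG))=O(J).$$
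Schur's test bounds the operator norm by the same quantity. This norm is the squared norm of the map $(\phi_j)_j\mapsto\sum_jT_j\phi_j$ at the fixed $w$. Summing over $w$ gives (6).

*Step 2.* Take the Fourier transform in $u$, with frequency $\theta\in[-\pi,\pi]$. For each $j$, split $f=f_j^{\rm lo}+f_j^{\rm mid}+f_j^{\rm hi}$ at the cutoffs $|\theta|=1/(GR_j)$ and $|\theta|=G/h_j$.

The cutoffs have ratio $G^3$, so each frequency lies in $O(\ln G)$ middle bands. The multiplier of $U_j$ is $O(1/G)$ on the high band. Thus $\phi_j=U_j(f_j^{\rm mid}+f_j^{\rm hi})$ satisfies
$$\sum_j\|\phi_j\|^2=O(\ln G+J/G^2)\|f\|^2.$$
By (6), these parts contribute $O\bigl(\sqrt{\ln G/J}+1/G\bigr)\|f\|$.

For $\phi=U_jf_j^{\rm lo}$, let $\nabla$ be the unit difference in $u$. Since $|\langle g,y\rangle|\leqslant mR_j$,
$$|(T_j-T_j^0)\phi(w,u)|\leqslant\mathbb E\sum_{|v|\leqslant mR_j}|\nabla\phi(w+g,u-\xi+v)|.$$
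The right side does not involve $y$. Its norm is at most $3mR_j\|\nabla\phi\|\leqslant3m\|f\|/G$.

The total is $O\bigl(\sqrt{\ln G/J}+m/G\bigr)\|f\|$, which proves the lemma. ∎

*Proof of Proposition 4.* By Lemma 2, the monotone map $f\mapsto\max_yS_{a,y}|f|$ has norm at most $1+1/(24n)$. Telescoping $S_x-S_0$ one agent at a time gives
$$\bigl\|\max_x|(S_x-S_0)f|\bigr\|\leqslant\Bigl[\bigl(1+\tfrac1{24n}\bigr)^n-1\Bigr]\|f\|\leqslant\tfrac1{12}\|f\|.$$

Let $\mathcal Q$ be the cube and $f=\mathbf 1_{W\cap\mathcal Q}$. On $W$, the hypothesis gives $S_0f\leqslant1/12+\max_x|(S_x-S_0)f|$. Therefore $\langle f,S_0f\rangle\leqslant\|f\|^2/6$.

On the other hand, $S_0$ is an average of operators $P^*P$, where $P$ averages over translations by a box with sides at most $R_J$. The function $Pf$ has sum $\|f\|^2$ and is supported on at most $(1+1/N)^N|\mathcal Q|\leqslant3|\mathcal Q|$ points. By Cauchy–Schwarz,
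$$\langle f,S_0f\rangle\geqslant\frac{\|f\|^4}{3|\mathcal Q|}.$$
The two bounds give $|W\cap\mathcal Q|=\|f\|^2\leqslant|\mathcal Q|/2$. ∎

## Appendix B: Proof of Proposition 5

Let $\ell=\lceil\ln^4k\rceil$ and $\delta=e^{-\ln^3k}/(2k)$. Let $L\geqslant1$ bound the support lengths, suprema and variations of the given densities.

Consider a nonempty sum of at most $\ell$ of the vectors. Each coordinate is the difference of two i.i.d. variables with a density $\varphi$ supported on an interval of length $L\ell$. The density of this difference is at most $L$, is $L^2$-Lipschitz, and equals $\int\varphi^2\geqslant1/(L\ell)$ at zero. It is thus at least $1/(2L\ell)$ on $[-h,h]$, where $h=1/(2L^3\ell)$.

Fix a target of norm at most $h/2$. In a pool of $\ell$ vectors, let $Z$ count the nonempty subsets whose sum is within $\delta$ of the target. Of two distinct subsets, one contains a vector missing from the other. Hence
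$$\mathbb EZ\geqslant(2^\ell-1)\bigl(\delta/(L\ell)\bigr)^d\to\infty,\qquad \mathbb EZ^2\leqslant\mathbb EZ+4^\ell(2L\delta)^{2d}.$$
The second moment inequality gives $\Pr[Z>0]=\Omega(\ell^{-2d})$.

Use the $2d\ell$ targets $\pm2^{-i}h\mathbf e_a$, with $1\leqslant i\leqslant\ell$ and $1\leqslant a\leqslant d$. Give each target $\lfloor k/(2d\ell^2)\rfloor$ pools, all disjoint. By Chernoff's bound, w.h.p. each target is attained within $\delta$ in at least $k/\ell^{2d+3}$ of its pools.

By binary expansion, every $z$ with $\|z\|_\infty\leqslant k^\theta$ is within $\delta$ of a sum of targets, each used at most $2k^\theta/h+1$ times. Enough successful pools are available, and the total error is at most $(k+1)\delta\leqslant e^{-\ln^3k}$. ∎
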